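# SIMPLEX ITERATIONS IN SUBLINEAR TIME FOR DYNAMIC LINEAR PROGRAMS OF FIXED STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

## PREFACE

The dynamic simplex method of Propoi and Krivonozhko makes the cost of one simplex iteration proportional to the planning horizon. One iteration can change the entire trajectory, so this may seem to be the natural limit. This paper shows that the cost can be made sublinear when the state dimension is fixed, and examines how far it can be reduced. The treatment is theoretical.

## ABSTRACT

We consider dynamic linear programming (DLP) problems with $T$ stages and a fixed number $n$ of state variables. Arithmetic operations have unit cost, and the current solution is stored implicitly.

For fixed stage sizes and any $\varepsilon>0$, a complete simplex iteration under Dantzig's or Bland's rule can be performed deterministically in worst-case time
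$$O(T^{\gamma(n)+\varepsilon}),\qquad \gamma(n)=1-\frac1{\lfloor n/2\rfloor+1}.$$
This includes pricing all columns, the ratio test and the change of basis. Preparation and memory are $O(T^{1+\varepsilon})$.

If all-pairs shortest paths cannot be computed in truly subcubic time in the same model, the exponent $\gamma(2)=\gamma(3)=1/2$ is optimal. For $n=2$ this holds for the two rules named, and for $n=3$ it holds for every pivot rule.

## INTRODUCTION

Propoi and Krivonozhko [1] represent a basis of a DLP problem by $T$ local bases. Their Theorem 10.1 states that at most $n$ columns are carried from one stage to the next. From this they obtain their main estimate: with $m$ constraints per stage, updating the basis and expressing the entering column take of the order of $(m+n)^2T$ multiplications.

Later staircase simplex methods improved factorization and pricing [2], or exploited decision horizons [3]. Dynamic matrix inversion accelerates iterations on general problems [4]. To our knowledge, no bound $o(T)$ has been given for a complete iteration on DLP problems of arbitrary fixed state dimension.

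Sublinear iterations are known for network problems [5,6]. The closest work is that of Eppstein [6], who combines tree clustering with computational geometry to select network simplex pivots in time proportional to the square root of the number of arcs. We borrow this combination of clustering and geometric search.

There are also nearly linear interior-point methods for approximately solving problems of small treewidth [7,8], and strongly polynomial algorithms for general linear programs (see [9]). These algorithms do not perform simplex iterations, whose cost is the subject of [1] and of this paper.

Our main result, Theorem 7.1, replaces the factor $T$ by $T^{\gamma(n)+\varepsilon}$ for every fixed $n$, under Dantzig's and Bland's rules. It needs no nondegeneracy or conditioning assumption. The key observation is that any time interval splits into at most $2n+1$ pieces, each of which is either a single stage or has exactly $n$ primal and $n$ dual degrees of freedom. On the latter pieces, pricing and the ratio test are both ray-shooting problems in $\mathbb R^n$, to which known data structures apply [11–13]. The pieces are joined by nested dissection [10].

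Sections 8 and 9 give conditional lower bounds. They match the upper exponent for $n=2,3$.

## 1. STATEMENT OF THE PROBLEM

We use the canonical form of [1], with $m\ge1$ and $T\ge2$.

**Problem 1.1** Maximize $a\,x(T)$ over states $x(t)\in\mathbb R^n$ and controls $u(t)\in\mathbb R^r$, subject to
$$x(0)=x^0,\qquad x(t+1)=A(t)x(t)+B(t)u(t),\tag{1.1}$$
$$G(t)x(t)+D(t)u(t)=f(t)\in\mathbb R^m,\tag{1.2}$$
$$u(t)\ge0\qquad(t=0,\dots,T-1).\tag{1.3}$$

A running cost can be accumulated in a state coordinate, which is then counted in $n$. The $rT$ scalar controls are given with an arbitrary fixed numbering.

**Definition 1.1** A *basis* selects $m(t)$ controls at each stage, with $\sum_t m(t)=mT$, so that the matrix of (1.1), (1.2) in the selected controls and $x(0),\dots,x(T)$ is nonsingular. This matrix is the *basis matrix*. Setting the other controls to zero gives the *basic solution*. The basis is *feasible* if this solution satisfies (1.3).

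In particular $m\le r$. Let $b_i(t),d_i(t)$ denote the columns of $B(t),D(t)$. The transposed basis system consists of $p(T)=a$ and
$$p(t)=p(t+1)A(t)-\lambda(t)G(t),\qquad g_i(t)=0\ \text{ for basic }u_i(t),\tag{1.4}$$
where
$$g_i(t)=p(t+1)b_i(t)-\lambda(t)d_i(t).$$
We call $g_i(t)$ the *gain*. It is the rate at which the objective changes when the nonbasic control $u_i(t)$ is raised.

**Definition 1.2** An *iteration* from a feasible basis has three steps.

1. Choose a nonbasic control of positive gain, or report optimality if there is none.
2. Find how far this control can be raised while the basic controls remain nonnegative. Among the controls that limit the step, choose the one with the least number. Report unboundedness if there is none.
3. Exchange the two controls in the basis.

In step 1, *Dantzig's rule* chooses the largest gain, with ties broken by least number. *Bland's rule* chooses the least number with positive gain.

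We use a random-access machine with exact real $+,-,\times,/$ and comparisons at unit cost. In Sections 2–7, constants depend only on $n$ and $\varepsilon$. An iteration reports the two controls and the step length. It need not print the whole solution, since any component will be available on request.

## 2. LOCAL RELATIONS OF A BASIS

Fix a basis. For an interval $I=[s,t)$ of stages, put
$$e(I)=\sum_{\tau\in I}(m(\tau)-m).$$

The *primal system of $I$* consists of the state equations and constraints (1.2) for the stages in $I$. Its unknowns are $x(s),\dots,x(t)$ and the basic controls of these stages. The *dual system of $I$* consists of (1.4) for the same stages. Its unknowns are $p(s),\dots,p(t)$ and $\lambda(\tau)$, $\tau\in I$. Neither system includes boundary conditions.

Let $X_I$ and $Y_I$ be the sets of endpoint pairs $(x(s),x(t))$ and $(p(s),p(t))$ of their solutions. Thus $X_I$ is an affine subspace and $Y_I$ is a linear subspace of $\mathbb R^{2n}$. Both depend only on the part of the basis inside $I$.

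**Lemma 2.1** *A solution of either system is determined by its endpoint pair. Moreover,*
$$\dim X_I=n+e(I),\qquad \dim Y_I=n-e(I),\qquad 0\le e([0,t))\le n.\tag{2.1}$$
*These assertions hold for arbitrary right-hand sides in the primal equations.*

*Proof* A homogeneous primal solution with zero endpoints, extended by zero outside $I$, lies in the kernel of the basis matrix. It therefore vanishes. The same argument for the transposed matrix applies to the dual system.

Put $q=t-s$. The primal equations are $(n+m)q$ rows of the basis matrix, with all their nonzero entries retained. They are therefore independent. They have $n(q+1)+mq+e(I)$ unknowns, which gives $\dim X_I$.

Similarly, the dual equations are $nq+mq+e(I)$ columns of the basis matrix. They have $n(q+1)+mq$ unknowns, which gives $\dim Y_I$. In particular $e(I)\le n$.

Finally, the primal equations of $[0,t)$ remain independent when the $n$ initial conditions are added. Hence $e([0,t))\ge0$. ∎

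The last part of (2.1) is Theorem 10.1 of [1], since $e([0,t+1))$ is the number of columns of the matrix denoted there by $\Phi_B(t)$.

By Lemma 2.1, every state and basic control in $I$ is an affine function on $X_I$, and every gain in $I$ is a linear function on $Y_I$. Either space may have dimension as large as $2n$. The following decomposition reduces both dimensions to $n$.

**Definition 2.1** An interval $I$ is *balanced* if $e(I)=0$.

**Lemma 2.2** *Every interval can be partitioned, in time linear in its length, into at most $n+1$ balanced intervals and at most $n$ single stages. The partition depends only on the numbers $m(\tau)$ inside the interval.*

*Proof* Let the interval be $[s,t)$, and write $E(\tau)=e([0,\tau))$. Take the largest $s'\le t$ with $E(s')=E(s)$. Then $[s,s')$ is balanced or empty. If $s'<t$, make $s'$ a single stage and repeat from $s'+1$.

The value $E(s)$ never occurs again. By (2.1), $E$ takes at most $n+1$ values, so there are at most $n+1$ rounds. The last round produces no single stage. Only differences of $E$ within the interval are used. ∎

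## 3. TRANSFORMATION OF THE BASIS

Consider first a single stage $\tau$. By Lemma 2.1 it has at most $m+n$ basic controls. Gaussian elimination gives $X_\tau$ and $Y_\tau$, together with formulas for the basic controls and all gains of the stage. This takes $O(m^3+mr)=O(m^2r)$ operations, and each formula has $O(1)$ coefficients.

For consecutive intervals $I,J$,
$$X_{I\cup J}=\{(x,x''):\ (x,x')\in X_I,\ (x',x'')\in X_J\ \text{ for some }x'\}.\tag{3.1}$$
By Lemma 2.1 the intermediate state $x'$ is unique. Elimination in $3n$ unknowns therefore gives $X_{I\cup J}$ and the affine maps from it to $X_I$ and $X_J$, in constant time. The spaces $Y$ are treated in the same way.

**Procedure 1** Arrange the stages as the leaves of a binary tree of height $O(\log T)$. Store the stage formulas at the leaves. At every inner node store its two spaces and their maps to the spaces of its children.

**Theorem 3.1** *Procedure 1 takes $O(m^2rT)$ time and stores $O(rT)$ numbers. It supports the following operations.*

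*(a) Any of $x(t),p(t),u_i(t),g_i(t)$ can be obtained in $O(\log T)$ time.*

*(b) An exchange of two controls that yields a new basis takes $O(m^2r+\log T)$ time.*

*(c) In $O(m^2r+\log T)$ time, the solution obtained by setting one nonbasic control to $1$ can be made accessible as in (a).*

*Proof* At the root, $X$ has exactly one point with $x(0)=x^0$, and $Y$ has exactly one point with $p(T)=a$. Applying the stored maps along a path to a leaf proves (a).

An exchange changes at most two leaves. Recompute both, and then recompute their ancestors from the bottom up. Lemma 2.1 applies to the new basis, which proves (b).

In (c), only the right-hand sides of one stage change. Recompute temporary copies of that leaf and its ancestors. ∎

It remains to find the entering and leaving controls without examining every stage.

## 4. AUXILIARY PROBLEM

**Problem 4.1** Affine functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^n$ are given in advance. A query consists of a point $z$ at which they are all nonnegative, and a direction $y$. Put
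$$\theta_k=\sup\{\theta\ge0:\ \varphi_k(z+\theta y)\ge0\}\in[0,\infty].$$
Find $\min_k\theta_k$. If it is finite, also find the first $k$ attaining it and the first $k$ with $\theta_k<\infty$.

We use the following published result. Write $\kappa=\lfloor n/2\rfloor$.

**Theorem 4.1** ([11]; for $n\le3$ see [12,13]) *Fix $n\ge2$ and $\varepsilon>0$. Any $N$ halfspaces in $\mathbb R^n$ can be preprocessed deterministically in $O(N^{1+\varepsilon})$ time and space so that the following query takes $O(N^{1-1/\kappa+\varepsilon})$ time: given a ray starting in their intersection, find where it leaves the intersection, or report that it never does.*

In the terminology of [11], this is a linear optimization query with a constant number of additional constraints, which restrict the optimization to the ray.

**Lemma 4.1** *For $n\ge2$, Problem 4.1 can be solved within the bounds of Theorem 4.1.*

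*Proof* Place the functions, in order, at the leaves of a binary tree of height $O(\log N)$. At each node apply Theorem 4.1, with $\varepsilon/2$, to the halfspaces $\varphi_k\ge0$ below it. One query at a node gives the minimum of $\theta_k$ below that node. If $y=0$, all these values are infinite.

To find the first minimizer, descend to the left child whenever its minimum equals the overall minimum, and otherwise to the right child. To find the first finite value, descend to the left child whenever its minimum is finite. The logarithmic factors are absorbed by $N^{\varepsilon/2}$. ∎

## 5. PRICING AND CONTROL VARIATION

Let $n\ge2$, and let $S$ be a balanced interval of at most $\ell$ stages. By (2.1), we can identify each of $X_S$ and $Y_S$ with $\mathbb R^n$.

**Procedure 2** Combine the stored stage spaces of $S$ by (3.1), and pass the resulting maps back to the stages. In $O(r\ell)$ time this expresses all basic controls of $S$ as affine functions on $X_S$, and all gains as linear functions on $Y_S$. Prepare two instances of Problem 4.1, each ordered by the numbering of the controls:

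- the *primal instance*, whose functions are the basic controls;
- the *dual instance*, whose functions are $1-g$, where $g$ ranges over the gains of the nonbasic controls.

The procedure takes $O((r\ell)^{1+\varepsilon})$ time and space.

**Lemma 5.1** *Let the basis be feasible. Given the relevant endpoint pairs, one query finds the control preferred within $S$ by Dantzig's or Bland's rule, if any gain there is positive. If the entering control lies outside $S$, one query performs the ratio test within $S$, including tie-breaking.*

*Proof* Let $y\in Y_S$ be the current dual endpoint pair. Query the dual instance from the origin in direction $y$. Since $g$ is linear, the function $1-g$ equals $1$ at the origin. Its value $\theta_k$ is $1/g(y)$ if $g(y)>0$, and is infinite otherwise. The first minimizer is therefore Dantzig's choice, and the first finite value gives Bland's choice.

For the ratio test, let $z$ and $z'$ be the primal endpoint pairs when the entering control equals $0$ and $1$. That control does not occur in the equations of $S$, so both pairs lie in $X_S$. When it equals $\theta$, the endpoint pair is $z+\theta(z'-z)$. All basic controls are nonnegative at $z$. The query $(z,z'-z)$ to the primal instance is thus exactly the ratio test within $S$. ∎

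## 6. GENERAL PROCEDURE

Let $n\ge2$, and put
$$\gamma=\frac{\kappa}{\kappa+1},\qquad \ell=\lceil T^\gamma\rceil.$$
Divide the horizon into $\lceil T/\ell\rceil$ fixed *blocks* of at most $\ell$ stages. To *prepare* a block, partition it by Lemma 2.2 and apply Procedure 2 to its balanced intervals.

At the outset, run Procedure 1 and prepare every block. An iteration then proceeds as follows.

1. Obtain the dual endpoint pairs of all pieces by Theorem 3.1(a). Price the single stages directly and the balanced intervals by Lemma 5.1. Select the entering control among these candidates, or report optimality.
2. Apply Theorem 3.1(c) to the entering control.
3. Perform the ratio test directly in the block containing that control and in all single stages. Use Lemma 5.1 in the remaining balanced intervals. Select the leaving control, or report unboundedness.
4. Exchange the controls by Theorem 3.1(b).
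5. Prepare anew the one or two blocks containing the exchanged controls.

The data of every other block remain valid. Its partition, spaces and functions depend only on the part of the basis inside it, although the values of its variables may all have changed. The procedure therefore makes exactly the choices of Definition 1.2.

Steps of length zero need no separate treatment. Since ties are resolved by least number, the method with Bland's rule terminates on degenerate problems as well [14].

## 7. EVALUATION OF THE ALGORITHM

**Theorem 7.1** *Fix $n\ge1$ and $\varepsilon>0$, and let $\gamma(n)=1-1/(\lfloor n/2\rfloor+1)$. Suppose that a feasible basis of Problem 1.1 is given. After $O(m^2rT+(rT)^{1+\varepsilon})$ preparation, every iteration under Dantzig's or Bland's rule can be performed deterministically in worst-case time*
$$O\big(m^2r+r^{1+\varepsilon}T^{\gamma(n)+\varepsilon}\big).\tag{7.1}$$
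*Memory beyond the input is $O(m^2+(rT)^{1+\varepsilon})$. Any state, costate, scalar control or gain is available in $O(\log T)$ time. For $n=1$, an iteration takes $O(m^2r+r\log(2r)\log T)$ time.*

*Proof* **Case 1: $n\ge2$.** There are $O(T^{1-\gamma})$ pieces. Each needs $O(\log T)$ time for its endpoints, followed by either $O(r)$ direct work or a constant number of queries. Their total cost is
$$O\Big(T^{1-\gamma}\big(\log T+r+(r\ell)^{1-1/\kappa+\varepsilon}\big)\Big).$$
This is within (7.1), because $1-\gamma\le\gamma$ and
$$1-\gamma+\gamma(1-1/\kappa)=\gamma.$$

The direct ratio test in one block costs $O(\ell\log T+r\ell)$. Steps 2 and 4 cost $O(m^2r+\log T)$, and step 5 costs $O((r\ell)^{1+\varepsilon})$. These are also within (7.1). Summing the cost of Procedure 2 over all blocks, and adding that of Procedure 1, gives the bounds on preparation and memory.

**Case 2: $n=1$.** Here no blocks are needed. At each node $I$ of the tree of Procedure 1 we keep short lists of candidates, written in coordinates on $X_I$ and $Y_I$. At a leaf, begin with all controls of the stage. At an inner node, begin with the candidates of its children. Prune these lists as follows.

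Discard the basic controls that are constant on $X_I$. Group the others by their linear parts, up to a positive factor, and scale each group to have a common linear part. In each group keep the function with the smallest constant term, with ties broken by least number. Scaling does not change a ratio. Hence no discarded function can win a ratio test along a line in $X_I$.

Likewise, discard the gains that vanish identically on $Y_I$, and group the others up to a positive factor. In each group keep the largest multiple, with ties broken by least number, and also the member with the least number. By induction on the tree, the lists contain the choices of both rules within $I$, and the winner of every ratio test within $I$ for an entering control outside $I$.

By Lemma 2.2, $I$ consists of at most two balanced intervals and at most one single stage. The functions of a balanced interval factor through a one-dimensional space, so they form at most two groups. Each list therefore has at most $r+4$ groups. After dividing each function by the absolute value of its first nonzero linear coefficient, we can group by sorting. A node is thus recomputed in $O(r\log(2r))$ time.

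Pricing uses the list at the root. The ratio test examines the entering stage directly and uses the lists of the siblings along its path to the root. These siblings cover all other stages, and their endpoints are found in one descent. An exchange changes the nodes on at most two paths. This gives the stated bound, which implies (7.1). The lists take $O(rT)$ space and $O(rT\log(2r))$ preparation. ∎

For fixed $m$ and $r$, the estimates compare as follows.

| State dimension | Iteration in [1] | Theorem 7.1 |
|---|---|---|
| $1$ | $O(T)$ | $O(\log T)$ |
| $2,3$ | $O(T)$ | $O(T^{1/2+\varepsilon})$ |
| $4,5$ | $O(T)$ | $O(T^{2/3+\varepsilon})$ |
| $2\kappa,\,2\kappa+1$ | $O(T)$ | $O(T^{\kappa/(\kappa+1)+\varepsilon})$ |

## 8. PROBLEMS WITH A PRESCRIBED PATH

To obtain lower bounds, we make the simplex path carry out a computation. This general idea appears in [19]. The computation needed here is the following.

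**Problem 8.1** A list contains $P\ge1$ *shifts* $w_1,\dots,w_P\in\mathbb Z^\nu$ and $Q$ *tests* $(c,h)\in\mathbb Z^\nu\times\mathbb Z_{\ge0}$. The shifts need not stand in the order of their subscripts. At moment $k\in\{0,\dots,P\}$, a test sees the sum $z$ of those shifts among $w_1,\dots,w_k$ that stand before it in the list. It *fails* if $cz>h$. Decide whether some test fails at some moment.

In both constructions below, the state contains a vector $z\in\mathbb R^\nu$, the initial state is zero, and the stages follow the order of the list. A test becomes a stage that leaves the state unchanged and has controls $\sigma,\bar\sigma$ with
$$cz+\sigma+\bar\sigma=h+\tfrac12.\tag{8.1}$$
Initially $\sigma$ is basic. While it remains basic, $\bar\sigma$ has gain zero.

**Lemma 8.1** *From an instance of Problem 8.1 one can construct, in $O(\nu^2(P+Q))$ time, a DLP problem with $n=\nu+1$, $m=1$, $r=2$, $T=2P+Q+1$, and a feasible basis, with the following property. Under every pivot rule, some $\sigma$ leaves the basis during the first $2P$ iterations if and only if some test fails.*

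*Proof* Let $R\ge1$ bound the absolute values of all entries of the vectors $c$ and $w_k$. Put
$$H=\nu R^2,\qquad \rho=\frac1{8PH},\qquad \delta=\frac{\rho}{2P(2P+2)}.$$
The state is $(\xi,z)$. We call the scalar $\xi$ the *clock* and maximize its final value. A prime denotes the state after a stage.

Begin with a stage
$$v_0+\bar v_0=2P+2,\qquad \xi'=\xi+v_0,\qquad z'=z.$$
Replace each shift $w_k$ by two *switching stages*, labelled $j=2k-1$ and $j=2k$:
$$\xi-v_j+\bar v_j=j,\qquad \xi'=\xi-\delta v_j,\qquad z'=z+(-1)^{j+1}w_kv_j.\tag{8.2}$$
The initial basis consists of all $\bar v_j$ and all $\sigma$. It is nonsingular, since the equations can be solved forward in time, and its basic controls are positive.

*The path.* For $0\le\theta\le2P+2$, define a solution of the equations by $v_0=\theta$, all $\bar\sigma=0$, and
$$v_j=\max(0,\xi_j-j),\qquad \bar v_j=\max(0,j-\xi_j)\qquad(j\ge1),$$
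where $\xi_j$ is the clock entering switching stage $j$.

Each switching stage applies a continuous, strictly increasing map to the clock, and lowers it by at most $\delta(2P+2)$. Thus $\xi_j$ is continuous and strictly increasing in $\theta$, and
$$\theta-\rho\le\xi_j\le\theta.$$
There is consequently a unique $\theta_j\in[j,j+\rho]$ at which $\xi_j=j$. With $\theta_0=0$, we have $\theta_0<\theta_1<\dots<\theta_{2P}$.

At $\theta_k$, each $v_j$ differs from $\max(0,k-j)$ by at most $\rho$. If the $v_j$ had exactly these integer values, each test would see its vector for moment $\lfloor k/2\rfloor$. The resulting error in $cz$ is at most $2PH\rho=1/4$. Hence, at $\theta_k$,
$$\sigma\le-\tfrac14\ \text{ if its test fails at moment }\lfloor k/2\rfloor,\qquad \sigma\ge\tfrac14\ \text{ otherwise.}\tag{8.3}$$

We claim that after $k\le2P$ iterations, provided no $\sigma$ has left, the method is at $\theta_k$ and its nonbasic controls are
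$$\bar v_1,\dots,\bar v_k,\qquad v_k,\dots,v_{2P},\qquad\text{all }\bar\sigma.\tag{8.4}$$
This holds for $k=0$. Assume it for some $k<2P$.

*The entering control.* The clock leaving the stage labelled $k$ equals $k+(1-\delta)v_k-\bar v_k$ if $k\ge1$, and equals $v_0$ if $k=0$.

Every switching stage that stands later in the list has exactly one nonbasic control. Its outgoing clock is an affine function of its incoming clock, with coefficient $1$ or $1-\delta$, and of that nonbasic control, with coefficient $-\delta$.

The objective therefore has a positive coefficient on $v_k$ and nonpositive coefficients on all other nonbasic controls. Every rule must choose $v_k$.

*The leaving control.* On $[\theta_k,\theta_{k+1}]$, all controls in (8.4) except $v_k$ vanish, and $v_k$ increases. The iteration therefore moves along this part of the path.

At $\theta_{k+1}$, the control $\bar v_{k+1}$ reaches zero, while all other basic controls outside the test stages are positive. If no test fails at moment $\lfloor(k+1)/2\rfloor$, then (8.3) shows that $\bar v_{k+1}$ is the unique leaving control. This proves the claim for $k+1$. Otherwise some $\sigma$ reaches zero strictly earlier and leaves. Every moment up to $P$ is covered by the first $2P$ iterations, so the lemma follows. ∎

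For Dantzig's and Bland's rules the clock can be omitted. We use reflections of the kind found in the Klee–Minty cube [18].

**Lemma 8.2** *Let $\nu=2$. In $O(P+Q)$ time one can construct a DLP problem with $n=2$, $m=1$, $r=2$, $T=O(P+Q)$, a feasible basis and an integer $N\le T$, with the following property. Under Dantzig's or Bland's rule, some $\sigma$ leaves during the first $N$ iterations if and only if some test fails.*

*Proof* Zero shifts can be discarded, so assume that every $w_k\ne0$. Take the objective vector $a=(1,R+1)$, with $R$ as above. Then every $aw_k\ne0$. Put $Z=1+\sum_k|aw_k|$.

Represent the shift $w_k$ by a stage
$$v_k+\bar v_k=1,\qquad z'=z+w_kv_k.$$
After the list, append stages $j=1,\dots,P$ with
$$q_j+\bar q_j=2\big((2j-1)Z-az\big),\qquad z'=z+(1,0)^{\top}q_j.$$
Initially all $\bar v_k$, $\bar q_j$ and $\sigma$ are basic.

When $\bar q_j$ is basic, appended stage $j$ leaves $az$ unchanged. When $q_j$ replaces it, the stage reflects $az$ about $(2j-1)Z$. The value of $az$ at the end of the list always lies in $(-Z,Z)$. If exactly the first $j$ appended stages reflect, its value after them lies in $((2j-1)Z,(2j+1)Z)$. All basic controls of the appended stages are then positive.

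In this situation a nonbasic $v_k$ has gain $(-1)^jaw_k$, and $q_{j+1}$ has gain $1$. When nonbasic, $v_k$ and $\bar v_k$ have absolute gain $|aw_k|$, while $q_i$ and $\bar q_i$ have absolute gain $1$.

Form a sequence from $v_1,\dots,v_P$ by inserting the next unused $q_j$ before $v_k$ whenever the gain of $v_k$ would otherwise be negative. Let its length be $N\le2P$. Every member has positive gain at its turn.

Number these controls first, in the order of the sequence. Scale the column of the $i$-th member by a positive factor so that its absolute gain is $(N+2-i)Z$. All controls outside the sequence have absolute gain at most $Z$. Both rules therefore follow the sequence as long as each entering control replaces the barred control of its own stage.

By the positivity shown above, this always happens for $q_j$. For $v_k$ it happens unless some $\sigma$ would become negative before $\bar v_k$ reaches zero. By (8.1) and integrality, that occurs exactly when a test fails at moment $k$, and no tie with $\bar v_k$ is possible. ∎

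## 9. LOWER ESTIMATES

In the *negative triangle problem*, integer $K\times K$ matrices $U,M,V$ are given, with entries in $[-W,W]$ and $1\le W\le K^{O(1)}$. One must decide whether
$$U_{qi}+M_{ik}+V_{qk}<0\quad\text{for some }q,i,k.$$
Vassilevska Williams and Williams [15] proved that this problem has a truly subcubic algorithm, meaning time $O(K^{3-\eta})$ for some $\eta>0$, if and only if all-pairs shortest paths (APSP) with polynomially bounded integer weights has one. The *APSP hypothesis* states that there is no such algorithm.

The hypotheses in this section are understood for the machine of Section 1. Our reductions produce only rational data with $O(\log T)$ bits, so they also apply to a word RAM. The arrangement in rounds below follows the pattern of lower bounds for dynamic planar graphs [17].

**Theorem 9.1** *Let $0<\eta<1/2$. Suppose that an algorithm takes a DLP problem with $m=1$, $r=2$ and a feasible basis, and lists the exchanges of the first $T$ iterations, or of all iterations if there are fewer. Suppose that its total time, including preparation, is $O(T^{3/2-\eta})$ in either of these cases:*

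*(a) $n=3$, with any pivot rule of its choice;*

*(b) $n=2$, with Dantzig's rule or with Bland's rule.*

*Then the negative triangle problem can be solved in $O(K^{3-2\eta})$ time.*

*Proof* We construct an instance of Problem 8.1 with $\nu=2$. Its tests form $K$ consecutive groups. Test $k$ of group $i$, for $1\le k\le K$, is
$$c=(6Wk,-1),\qquad h=3Wk^2+M_{ik}\ge0.$$
It fails exactly when
$$3Wk^2-6Wkz_1+z_2+M_{ik}<0.\tag{9.1}$$

The shifts are numbered in $K$ rounds. Round $q$ has three parts.

1. For each $i$, apply $(0,U_{qi})$ just before group $i$, and then its negative just after that group.
2. For each $j=1,\dots,K$, apply $(j,\,3Wj^2+V_{qj})$ at the head of the list, and then its negative, also at the head.
3. Repeat part 1 with opposite signs.

After part 1, group $i$ sees $(0,U_{qi})$. After part 3, every group sees zero.

Except immediately after the first shift of a pair in part 2, every test sees $z_1=0$ and $|z_2|\le2W$. The left side of (9.1) is then at least $3W-2W-W=0$.

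At the exceptional moment for $(q,j)$, the left side of (9.1) equals
$$3W(k-j)^2+U_{qi}+V_{qj}+M_{ik}.$$
This is nonnegative if $k\ne j$. If $k=j$, it is the weight of the triangle $(q,i,k)$. Thus some test fails if and only if there is a negative triangle.

The instance has $P=6K^2$ and $Q=K^2$, and is built in $O(K^2)$ time. Lemma 8.1 in case (a), or Lemma 8.2 in case (b), gives a DLP problem with $T=O(K^2)$ whose first $T$ iterations reveal the answer. ∎

**Corollary 9.1** *Under the APSP hypothesis, the exponent $1/2$ in Theorem 7.1 cannot be lowered for $n=2$ or $n=3$. This remains true for the average cost over $T$ iterations, with any preparation time $O(T^{3/2-\eta})$, $\eta>0$. For $n=3$, it remains true for every pivot rule.*

We finally show that the exponent must depend on $n$. We use a theorem of Chen [16]. Under the strong exponential time hypothesis (SETH), there is a constant $C$ for which the following problem has no $O(N^{2-\eta})$ algorithm, for any $\eta>0$: given two sets of $N$ integer vectors of dimension $C^{\log^*N}$ with $O(\log N)$-bit entries, find the largest inner product between the sets.

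**Theorem 9.2** *Under SETH, there is no $\eta>0$ and no algorithm, for any pivot rule, that lists the first $T$ iterations on problems of every state dimension $n$ in time $2^{n^{O(1)}}T^{2-\eta}$. This holds even for $m=1$ and $r=2$.*

*Proof* Add one coordinate to the vectors so that all inner products increase by the same constant and become nonnegative. Fix an integer threshold $h\ge0$.

For each vector $w$ of the first set, place consecutively numbered shifts $w,-w$ at the head of a list. Follow these by a test $(c,h)$ for each vector $c$ of the second set. Some test fails exactly when the largest inner product exceeds $h$.

Lemma 8.1 gives a DLP problem with $T=O(N)$ and $n=2^{O(\log^*N)}$, for which $2^{n^{O(1)}}=N^{o(1)}$. Binary search on $h$ uses $O(\log N)$ such problems. The supposed algorithm would find the largest inner product in $N^{2-\eta+o(1)}$ time, contrary to Chen's theorem. ∎

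## CONCLUSION

For every fixed state dimension, a complete simplex iteration under Dantzig's or Bland's rule takes time sublinear in the horizon. The cost is logarithmic for one state variable. For two and three state variables the exponent is $1/2$, which is optimal under the APSP hypothesis.

For $n\ge4$ we have not shown that $\gamma(n)$ is optimal. The upper estimates count exact arithmetic operations and use slightly more than linear memory. They concern the cost of each iteration and do not bound the number of iterations.

## References

[1] Propoi, A.I. and V.E. Krivonozhko, *The Dynamic Simplex Method*, RM-77-24, IIASA, Laxenburg, 1977.

[2] Fourer, R., Solving staircase linear programs by the simplex method, 1: Inversion; 2: Pricing, *Mathematical Programming*, 23 (1982); 25 (1983).

[3] Aronson, J.E., T.E. Morton and G.L. Thompson, A forward simplex method for staircase linear programs, *Management Science*, 31 (1985).

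[4] van den Brand, J., Unifying matrix data structures: simplifying and speeding up iterative algorithms, *Proc. SOSA*, 2021.

[5] Goldberg, A.V., M.D. Grigoriadis and R.E. Tarjan, Use of dynamic trees in a network simplex algorithm for the maximum flow problem, *Mathematical Programming*, 50 (1991).

[6] Eppstein, D., Clustering for faster network simplex pivots, *Networks*, 35 (2000).

[7] Dong, S., Y.T. Lee and G. Ye, *A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth*, arXiv:2011.05365.

[8] Gu, Y. and Z. Song, *A Faster Small Treewidth SDP Solver*, arXiv:2211.06033.

[9] Li, Y., J. Tang and C. Fang, *Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations*, arXiv:2612.15390.

[10] George, A., Nested dissection of a regular finite element mesh, *SIAM Journal on Numerical Analysis*, 10 (1973).

[11] Matoušek, J., Linear optimization queries, *Journal of Algorithms*, 14 (1993).

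[12] Preparata, F.P. and D.E. Muller, Finding the intersection of $n$ half-spaces in time $O(n\log n)$, *Theoretical Computer Science*, 8 (1979).

[13] Dobkin, D.P. and D.G. Kirkpatrick, Determining the separation of preprocessed polyhedra: a unified approach, *Proc. ICALP*, 1990.

[14] Bland, R.G., New finite pivoting rules for the simplex method, *Mathematics of Operations Research*, 2 (1977).

[15] Vassilevska Williams, V. and R.R. Williams, Subcubic equivalences between path, matrix, and triangle problems, *Journal of the ACM*, 65 (2018).

[16] Chen, L., On the hardness of approximate and exact (bichromatic) maximum inner product, *Theory of Computing*, 16 (2020).

[17] Abboud, A. and S. Dahlgaard, Popular conjectures as a barrier for dynamic planar graph algorithms, *Proc. FOCS*, 2016.

[18] Klee, V. and G.J. Minty, How good is the simplex algorithm?, in O. Shisha, ed., *Inequalities III*, Academic Press, 1972.

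[19] Disser, Y. and M. Skutella, The simplex algorithm is NP-mighty, *Proc. SODA*, 2015.
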